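# On the pointwise maximum of two biconjugates

Claude

*Autonomous unpublished manuscript*

## Introduction

Throughout, $E$ is a nonzero real Banach space, regarded as a subspace of $E^{**}$. We use the notation of Fitzpatrick and Simons [8]. Thus $\mathcal{PCLSC}(E)$ consists of the proper convex lower semicontinuous functions $E\to\mathbb R\cup\{\infty\}$, and $\mathcal{CC}(E)$ of the real continuous convex ones. The pointwise maximum of $f$ and $g$ is $f\vee g$, and $I_C$ is the indicator function of $C$. If $C\subset E$, we write $\widetilde C$ for its weak* closure in $E^{**}$. By the Hahn–Banach theorem, the biconjugate $f^{**}$ of $f\in\mathcal{PCLSC}(E)$ satisfies

$$f^{**}=f\text{ on }E,\quad\text{and}\quad \operatorname{epi}f^{**}\text{ is the weak* closure of }\operatorname{epi}f\text{ in }E^{**}\times\mathbb R. \tag{0.1}$$

In particular, $(I_C)^{**}=I_{\widetilde C}$ if $C$ is nonempty, closed and convex.

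The main result of [8] is that

$$(f\vee g)^{**}=f^{**}\vee g^{**} \tag{0.2}$$

under the Attouch–Brézis constraint qualification

$$\bigcup_{\lambda>0}\lambda(\operatorname{dom}f-\operatorname{dom}g)\text{ is a closed subspace of }E. \tag{$\mathcal{AB}$}$$

Remark 8 of [8] gives an example on $c_0$ in which $f\vee g=I_{\{0\}}$, although $f^{**}\vee g^{**}$ is finite at $(1,1,\dots)$. So the right hand side of (0.2) need not be a biconjugate at all. In this paper we ask what it can be. *Which functions on $E^{**}$ have the form $f^{**}\vee g^{**}$? Does one obtain more functions by using three biconjugates, or by using sums?*

The answer needs two definitions. Let $\mathcal B(E):=\{f^{**}\colon f\in\mathcal{PCLSC}(E)\}$, and let $\mathcal B_\sigma(E)$ be the set of proper functions that are the supremum of a sequence in $\mathcal B(E)$. Call $S\subset E^{**}$ *thin* if there exist $x_0\in E$ and a closed convex set $A\subset E$ such that

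$$0\in A\setminus\operatorname{int}A\quad\text{and}\quad S\subset x_0+\bigcup_{\lambda>0}\lambda\big(\widetilde A\cap-\widetilde A\big). \tag{0.3}$$

For instance, every weak* closed hyperplane is thin.

We shall prove in Theorem 7 that, in every Banach space, a proper function $h$ has the form $f^{**}\vee g^{**}$ if, and only if,

$$h\in\mathcal B(E),\qquad\text{or}\qquad h\in\mathcal B_\sigma(E)\text{ and }\operatorname{dom}h\text{ is thin}. \tag{0.4}$$

The same condition describes the proper functions $f^{**}+g^{**}$, and also all proper functions built from finitely many biconjugates by maxima and sums. So two biconjugates always suffice. In particular, a nonempty intersection of finitely many weak* closures of convex sets is an intersection of two (Corollary 8).

Say that $S\subset E^{**}$ *spans* if its affine hull is $E^{**}$. When $E^*$ is separable, (0.4) simplifies: *every proper convex weak\* lower semicontinuous function whose domain does not span is the maximum of two biconjugates*, and the only other proper maxima are the biconjugates themselves (Theorem 9). Thus every nonempty weak* closed convex subset of $\ell^\infty$ that does not span is $\widetilde C\cap\widetilde D$ for two closed convex subsets $C,D$ of $c_0$. On the other hand, the ball of radius $1/2$ about $(1,1,\dots)$ is not a finite intersection of such closures. Remark 10 shows that "thin" cannot be replaced by "does not span" in (0.4) when $E=\ell^1$.

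Theorem 11 is the dual version of Theorem 9. One consequence is that a norm closed convex cone in a separable dual space is the norm closure of the sum of two weak* closed convex cones exactly when it is weak* closed or is not normal. Finally, we show that the conclusion of Theorem 9 forces $E^*$ to be separable if $E$ is separable, and also, under the continuum hypothesis, if $E$ is any nonreflexive space (Corollary 13). The second assertion is independent of ZFC (Remark 14).

Work following [8] has supplied other proofs of (0.2), other sufficient conditions for it, and formulae for the biconjugates of infinite suprema; see [3], [4], [6] and [13]. The results closest to ours concern *sequences* of sets. Bernardes [2] proved that, if $E^*$ is separable, every weak* compact convex subset of $E^{**}$ is $\bigcap_n\widetilde{C_n}$ for a decreasing sequence of bounded closed convex sets $C_n\subset E$. Castillo, González and Papini [5] showed that this fails for the James tree space, and asked whether it implies that $E^*$ is separable. Theorem 12 answers their question affirmatively for separable $E$. We know of no earlier description of what can be obtained from finitely many sets or functions.

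We shall use the following result. The formula for sums is a consequence of [1], and the other assertions are Theorem 6 and Corollary 7 of [8].

**Theorem 1.** *If $f,g\in\mathcal{PCLSC}(E)$ satisfy $(\mathcal{AB})$, then $(f+g)^{**}=f^{**}+g^{**}$ and $(f\vee g)^{**}=f^{**}\vee g^{**}$. If $g_0\in\mathcal{PCLSC}(E)$ and $g_1,\dots,g_m\in\mathcal{CC}(E)$, then $(g_0\vee\dots\vee g_m)^{**}=g_0^{**}\vee\dots\vee g_m^{**}$.*

## The domain of a maximum of biconjugates

The union in (0.3) is a linear subspace. Hence affine hulls of thin sets are thin, as are subsets of thin sets. By Baire's theorem, a set $A$ as in (0.3) is not absorbing, so there exists $v\in E$ such that

$$\|v\|=1\quad\text{and}\quad tv\notin A\text{ for all }t>0. \tag{1.1}$$

Since $\widetilde A\cap E=A$, it follows that a thin set does not span.

**Lemma 2.** *Let $g_0\in\mathcal{PCLSC}(E)$, $g_1,\dots,g_m\in\mathcal{CC}(E)$, $z\in E^{**}$ and $g_i^{**}(z)<\alpha_i\in\mathbb R$ for $0\le i\le m$. Then $z$ is in the weak\* closure of $\{x\in E\colon g_i(x)<\alpha_i\text{ for all }i\}$.*

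**Proof.** Put $k:=\max_i(g_i-\alpha_i)$. Theorem 1 gives $k^{**}(z)<0$. Now apply (0.1) to $k$. ▌

**Lemma 3.** *Let $f,g\in\mathcal{PCLSC}(E)$, $S:=\operatorname{dom}f^{**}\cap\operatorname{dom}g^{**}\ne\emptyset$ and $\bigcup_{\lambda>0}\lambda(\operatorname{dom}f-\operatorname{dom}g)\ne E$. Then $S$ is thin.*

**Proof.** Fix $z_0\in S$ and $r>f^{**}(z_0)\vee g^{**}(z_0)\vee\|z_0\|$. Put

$$C:=\{x\in E\colon f(x)\vee\|x\|\le r\}\quad\text{and}\quad D:=\{x\in E\colon g(x)\vee\|x\|\le r\}.$$

If $z\in S$, then convexity and Lemma 2 show that $z_0+t(z-z_0)\in\widetilde C\cap\widetilde D$ for all small $t\geq0$. Thus $C$ and $D$ are nonempty, and it suffices to prove that $\widetilde C\cap\widetilde D$ is thin.

We first use the series argument from the open mapping theorem. If $\overline{C-D}$ contained the ball of radius $\delta>0$ about $0$, every $y$ with $\|y\|<\delta/2$ could be written as $\sum_{n\ge1}2^{-n}(c_n-d_n)$ with $c_n\in C$ and $d_n\in D$. Since $C$ and $D$ are bounded, closed and convex, $y$ would belong to $C-D$, contrary to our hypothesis. So there are points of arbitrarily small norm outside $\overline{C-D}$. Separation gives unit vectors $x_n^*\in E^*$ such that

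$$\sup_Cx_n^*\le\inf_Dx_n^*+1/n. \tag{3.1}$$

Case 1. ($(x_n^*)$ has a nonzero weak* cluster point $x^*$.) Then $\sup_Cx^*\le\inf_Dx^*$, so $x^*$ is constant on $\widetilde C\cap\widetilde D$. This set therefore lies in a weak* closed hyperplane.

Case 2. ($x_n^*\to0$ weak*.) Let $A$ be the closed convex hull of $\{0\}\cup C\cup(-D)$. Fix $c\in C$ and $d\in D$. From (3.1),

$$\sup_Ax_n^*\le|\langle c,x_n^*\rangle|+|\langle d,x_n^*\rangle|+1/n\to0,$$

and so $0\notin\operatorname{int}A$. Since $\widetilde C\cap\widetilde D\subset\widetilde A\cap-\widetilde A$, (0.3) holds with $x_0=0$. ▌

## The construction of two biconjugates

If $W\subset E^*$ is nonempty, let $\sigma_W(z):=\sup_{x^*\in W}\langle x^*,z\rangle$ for $z\in E^{**}$. A norm closed convex set $W$ is determined by $\sigma_W$. The sublinear elements of $\mathcal B(E)$ are exactly the functions $\sigma_W$ with $W$ nonempty, weak* closed and convex. We shall also use the fact that every proper convex weak* lower semicontinuous function on $E^{**}$ is $\varphi^*$ for a unique $\varphi\in\mathcal{PCLSC}(E^*)$.

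**Lemma 4.** *Let $h\in\mathcal B_\sigma(E)$. Then there are Lipschitz convex functions $p_n\colon E\to\mathbb R$ such that $p_n^{**}$ increases pointwise to $h$. If $h$ is sublinear, we can arrange that $p_n^{**}=\sigma_{W_n}$, where $(W_n)$ is an increasing sequence of weak\* compact convex subsets of $E^*$.*

**Proof.** Write $h=\sup_jk_j^{**}$, and let $G_n$ be the convex hull of

$$\bigcup_{j\le n}\{(x^*,\gamma)\in\operatorname{epi}k_j^*\colon\ \|x^*\|\vee|\gamma|\le R+n\},$$

where $R$ is so large that $G_1\ne\emptyset$. Each $G_n$ is weak* compact. Put $p_n(x):=\max_{(x^*,\gamma)\in G_n}[\langle x,x^*\rangle-\gamma]$. The set $G_n+(\{0\}\times[0,\infty))$ is weak* closed and convex, so it is $\operatorname{epi}p_n^*$. Therefore

$$p_n^{**}(z)=\max_{(x^*,\gamma)\in G_n}[\langle x^*,z\rangle-\gamma]\quad(z\in E^{**}), \tag{4.1}$$

which increases to $h(z)$.

If $h$ is sublinear, then $x^*-\gamma\le h$ implies that $\gamma\ge0$ and $x^*\le h$. So we can replace $G_n$ by $W_n\times\{0\}$, where $W_n$ is its projection into $E^*$. ▌

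The next lemma turns functionals that are bounded on $\operatorname{dom}h$ into almost opposite pairs of affine minorants of $h$.

**Lemma 5.** *Let $h$ be proper, convex and weak\* lower semicontinuous on $E^{**}$. Let $(y_n^*)$ be a sequence in $E^*$ such that $s(z):=\sup_n|\langle y_n^*,z\rangle|<\infty$ for all $z\in\operatorname{dom}h$. Then there exist $\varepsilon,M>0$ and $u_n^*,w_n^*\in E^*$ such that, for all $n$,*

$$\|u_n^*-\varepsilon y_n^*\|\le M,\quad\|w_n^*+\varepsilon y_n^*\|\le M\quad\text{and}\quad u_n^*\vee w_n^*\le h+M\text{ on }E^{**}. \tag{5.1}$$

**Proof.** Subtracting a weak* continuous affine minorant from $h$ only affects the value of $M$, so we suppose that $h\ge0$. Put $k:=1+h+\|\cdot\|$, fix $z_0\in\operatorname{dom}h$, and let $K:=\{z\colon k(z)\le k(z_0)+1\}$. This set is bounded, closed and convex.

By Baire's theorem, $s$ is bounded on a nonempty subset $U$ of $K$ that is relatively norm open. If $z_1\in U$, then $(1-\theta)z_1+\theta K\subset U$ for some $\theta\in(0,1)$. Hence $s$ is bounded on $K$, say by $1/(2\varepsilon)$. If $z\in\operatorname{dom}h$ and $t:=1/k(z)$, then $(1-t)z_0+tz\in K$, and so $ts(z)\le1/\varepsilon$. Thus

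$$\pm\varepsilon y_n^*\le1+h+\|\cdot\|\text{ on }E^{**}.$$

Write $h=\varphi^*$. It remains to prove that, if $y^*\in E^*$ and $y^*\le1+h+\|\cdot\|$, then there exists $u^*$ with $\|u^*-y^*\|<2$ and $\varphi(u^*)<2$. Indeed, we then have $u^*\le h+2$.

If there is no such $u^*$, we can separate $\operatorname{epi}\varphi$ from the open convex set $\{u^*\colon\|u^*-y^*\|<2\}\times(-\infty,2)$. This gives a nonzero $(z,\tau)\in E^{**}\times[0,\infty)$ such that

$$\langle u^*,z\rangle-\tau\gamma\le\langle y^*,z\rangle-2\|z\|-2\tau\quad\text{for all }(u^*,\gamma)\in\operatorname{epi}\varphi.$$

Multiply by $t>0$, add the inequality $\langle u^*,z_0\rangle-\gamma\le h(z_0)$, and take the supremum over $\operatorname{epi}\varphi$. We obtain

$$(1+t\tau)\,h\Big(\frac{z_0+tz}{1+t\tau}\Big)\le h(z_0)+t\big[\langle y^*,z\rangle-2\|z\|-2\tau\big].$$

The left hand side is at least $\langle y^*,z_0+tz\rangle-(1+t\tau)-\|z_0+tz\|$. Dividing by $t$ and letting $t\to\infty$ gives $\|z\|+\tau\le0$, a contradiction. ▌

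In the next proof we tilt the functions $p_n$ steeply in two opposite directions. After a small translation, only finitely many of the tilted functions matter on the sets that we need, and Lemma 2 applies to them. The tilts cancel in the limit when we add.

**Theorem 6.** *Suppose that $h\in\mathcal B_\sigma(E)$ and $\operatorname{dom}h$ is thin. Then there exist $f,g\in\mathcal{PCLSC}(E)$ such that*

$$f^{**}\vee g^{**}=\tfrac12(f^{**}+g^{**})=h\text{ on }E^{**}. \tag{6.1}$$

*If $h$ is sublinear, $f$ and $g$ can be taken sublinear. If $h=I_K$, then $K=\widetilde C\cap\widetilde D$ for some closed convex sets $C,D\subset E$, which can be taken to be cones if $K$ is a cone.*

**Proof.** Let $A$ and $x_0$ be as in (0.3), with $S=\operatorname{dom}h$. By translation, we suppose that $x_0=0$. (If $h$ is sublinear then $0\in S$, so (0.3) already holds with $x_0=0$ and no translation is needed.)

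Take $v$ as in (1.1). Since $v/n\notin A$, there exists $y_n^*\in E^*$ such that $\sup_Ay_n^*\le1$ and $\langle v,y_n^*\rangle>n$. If $\pm z\in\lambda\widetilde A$, then $|\langle y_n^*,z\rangle|\le\lambda$. So Lemma 5 applies, and gives $\varepsilon$, $M$, $u_n^*$ and $w_n^*$. From (5.1),

$$\|u_n^*+w_n^*\|\le2M,\quad\langle v,u_n^*\rangle\to\infty,\quad\langle v,w_n^*\rangle\to-\infty, \tag{6.2}$$

and, for all $\lambda>0$,

$$u_n^*\le\varepsilon\lambda+M\|\cdot\|\text{ on }\lambda A,\qquad w_n^*\le\varepsilon\lambda+M\|\cdot\|\text{ on }-\lambda A. \tag{6.3}$$

Put $c:=0$ if $h$ is sublinear, and $c:=M$ otherwise. In either case $u_n^*-c\le h$ and $w_n^*-c\le h$.

Take $p_n$ from Lemma 4, sublinear if $h$ is. Choose $L_n\ge1\vee|p_n(0)|$ so that $p_n$ is $L_n$–Lipschitz. Passing to a subsequence of the pairs $(u_n^*,w_n^*)$, we suppose that

$$\langle v,u_n^*\rangle\ge n(n+1)L_n\quad\text{and}\quad\langle v,w_n^*\rangle\le-n(n+1)L_n.$$

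Now define

$$P_n:=\Big(1-\frac1n\Big)p_n+\frac1n(u_n^*-c),\qquad Q_n:=\Big(1-\frac1n\Big)p_n+\frac1n(w_n^*-c),$$

and put $f:=\sup_nP_n$ and $g:=\sup_nQ_n$. These functions are convex and lower semicontinuous, and are sublinear if $h$ is. The function $P_n^{**}$ is a convex combination of $p_n^{**}$ and $u_n^*-c$, so $P_n^{**}\le h$. Similarly, $Q_n^{**}\le h$. Further, for $x\in E$ and $t>0$,

$$P_n(x-tv)\le P_n(x)-tnL_n\quad\text{and}\quad Q_n(x+tv)\le Q_n(x)-tnL_n. \tag{6.4}$$

We first prove that $f$ is proper and $f^{**}\le h$. Let $z\in\operatorname{dom}h$, $\alpha>h(z)$ and $t>0$. Choose $r>\|z\|$, and $\lambda>0$ such that $\pm z\in\lambda\widetilde A$. If $x\in\lambda A$ and $\|x\|<r$ then, from (6.3) and (6.4),

$$P_n(x-tv)\le L_n(1+r-tn)+\varepsilon\lambda+Mr.$$

Since $L_n\ge1$, the right hand side tends to $-\infty$. Choose $N$ so that it is at most $\alpha$ for all $n>N$, and note that $N$ does not depend on $x$. Lemma 2, applied to $I_{\lambda A},\|\cdot\|,P_1,\dots,P_N$, shows that $z$ is in the weak* closure of

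$$\{x\in\lambda A\colon\ \|x\|<r\text{ and }P_n(x)<\alpha\text{ for all }n\le N\}.$$

By (6.4) and the choice of $N$, every $x$ in this set satisfies $f(x-tv)\le\alpha$. Thus $f$ is proper and $f^{**}(z-tv)\le\alpha$. Letting $t\to0$ and then $\alpha\to h(z)$ gives $f^{**}(z)\le h(z)$. The same argument, with $-A$ and $-v$ in place of $A$ and $v$, shows that $g$ is proper and $g^{**}\le h$.

For the opposite inequality, (6.2) gives, for all $z\in E^{**}$,

$$f^{**}(z)+g^{**}(z)\ge P_n^{**}(z)+Q_n^{**}(z)\ge2\Big(1-\frac1n\Big)p_n^{**}(z)-\frac{2M}n(\|z\|+1).$$

Letting $n\to\infty$, we obtain $h\le\frac12(f^{**}+g^{**})\le f^{**}\vee g^{**}\le h$. This proves (6.1).

Finally, let $h=I_K$, $C:=\{x\colon f(x)\le0\}$ and $D:=\{x\colon g(x)\le0\}$. These are cones if $K$ is. From (0.1) and (6.1), $\widetilde C\cap\widetilde D\subset K$. Conversely, let $z\in K$ and $t>0$. By Lemma 2, $z$ is in the weak* closure of $\{x\colon f(x)<t\}$. By (6.4), this set is contained in $C+tv$. So $z-tv\in\widetilde C$ for all $t>0$, and hence $z\in\widetilde C$. Similarly, $z\in\widetilde D$. ▌

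**Theorem 7.** *For a proper function $h\colon E^{**}\to\mathbb R\cup\{\infty\}$, the following are equivalent.*

(a) *$h=f^{**}\vee g^{**}$ for some $f,g\in\mathcal{PCLSC}(E)$.*

(b) *$h=f^{**}+g^{**}$ for some $f,g\in\mathcal{PCLSC}(E)$.*

(c) *$h$ is obtained from elements of $\mathcal B(E)$ by finitely many applications of $\vee$ and $+$.*

(d) *Either $h\in\mathcal B(E)$, or $h\in\mathcal B_\sigma(E)$ and $\operatorname{dom}h$ is thin.*

**Proof.** Since $(f/2)^{**}=f^{**}/2$, (d) implies (a) and (b). This is trivial if $h\in\mathcal B(E)$, and follows from Theorem 6 otherwise. Each of (a) and (b) implies (c).

To deduce (d) from (c), it suffices by induction to show that, if $h_1$ and $h_2$ satisfy (d) and $S:=\operatorname{dom}h_1\cap\operatorname{dom}h_2\ne\emptyset$, then $h_1\vee h_2$ and $h_1+h_2$ satisfy (d). Clearly $h_1\vee h_2\in\mathcal B_\sigma(E)$. If $(p_n)$ and $(q_n)$ are given by Lemma 4 for $h_1$ and $h_2$, then Theorem 1 shows that $h_1+h_2=\sup_n(p_n+q_n)^{**}\in\mathcal B_\sigma(E)$. So we are done if $S$ is thin.

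If $S$ is not thin, neither domain is thin, and so $h_1=f^{**}$ and $h_2=g^{**}$ for some $f,g\in\mathcal{PCLSC}(E)$. By Lemma 3, $f$ and $g$ satisfy $(\mathcal{AB})$. By Theorem 1, $h_1\vee h_2$ and $h_1+h_2$ belong to $\mathcal B(E)$. ▌

**Corollary 8.** (a) *If $C_1,\dots,C_m\subset E$ are closed and convex and $K:=\bigcap_i\widetilde{C_i}\ne\emptyset$, then $K=\widetilde C\cap\widetilde D$ for some closed convex $C,D\subset E$.*

(b) *If $V_1,\dots,V_m\subset E^*$ are nonempty, weak\* closed and convex, then the norm closure $V$ of $V_1+\dots+V_m$ is the norm closure of the sum of two weak\* closed convex sets.*

**Proof.** (a) By Theorem 7, $I_K$ satisfies (d). If $I_K\in\mathcal B(E)$, take $C=D=K\cap E$. Otherwise, apply Theorem 6.

(b) The function $\sigma_V=\sum_i\sigma_{V_i}$ satisfies (d). If it belongs to $\mathcal B(E)$, then $V$ is weak* closed. Otherwise, the sublinear case of Theorem 6 gives $\sigma_V=\sigma_{W_1}+\sigma_{W_2}$, with $W_1$ and $W_2$ weak* closed and convex. Hence $V=\overline{W_1+W_2}$. ▌

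## Spaces with separable dual

**Theorem 9.** *Suppose that $E^*$ is separable and $h$ is proper, convex and weak\* lower semicontinuous on $E^{**}$. Then $h\in\mathcal B_\sigma(E)$, and $\operatorname{dom}h$ is thin if, and only if, it does not span. Consequently, $h$ is the maximum (equivalently, the sum) of two biconjugates if, and only if, $h\in\mathcal B(E)$ or $\operatorname{dom}h$ does not span.*

**Proof.** Write $h=\varphi^*$. Since $\operatorname{epi}\varphi$ is norm separable, $h$ is the supremum of a sequence of weak* continuous affine functions. Thus $h\in\mathcal B_\sigma(E)$. We have seen that thin sets do not span. In view of Theorem 7, it remains to prove that $\operatorname{dom}h$ is thin if it does not span.

Fix $z_0\in\operatorname{dom}h$ and $r>h(z_0)\vee\|z_0\|$. The weak* compact convex set $K:=\{z\colon h(z)\vee\|z\|\le r\}$ has the same affine hull as $\operatorname{dom}h$, so it suffices to show that $K$ is thin. Put

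$$q(x^*):=\max_Kx^*-\min_Kx^*\quad(x^*\in E^*).$$

If $q(x^*)=0$ for some $x^*\ne0$, then $K$ lies in a weak* closed hyperplane. So suppose that $q$ is a norm. We claim that

$$\inf\{q(x^*)\colon x^*\in Z,\ \|x^*\|=1\}=0\text{ for every closed finite codimensional subspace }Z\text{ of }E^*. \tag{9.1}$$

Otherwise $Z$, and hence $E^*$, would be complete for $q$. By the open mapping theorem, $q$ would be equivalent to $\|\cdot\|$. Since $q$ is the support function of the weak* compact convex set $K-K$, that set would contain a ball, and $K$ would span.

Let $d$ be a metric for the weak* topology on the closed ball of radius $r$ in $E^{**}$. Let $(z_n)_{n\ge1}$ be a sequence in $K$ that clusters at every point of $K$. We choose unit vectors $x_n^*\in E^*$ and points $a_n\in E$ inductively. By (9.1), we can choose $x_n^*$ vanishing at $z_0,a_1,\dots,a_{n-1}$, with $q(x_n^*)<1/n$. Then $|x_j^*|<1/j$ on $K$ for all $j\le n$. So Goldstine's theorem provides $a_n\in E$ such that

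$$\|a_n\|\le r,\quad d(a_n,z_n)<1/n\quad\text{and}\quad|\langle a_n,x_j^*\rangle|<1/j\text{ for all }j\le n.$$

The symmetric closed convex set

$$A:=\{x\in E\colon|\langle x,x_j^*\rangle|\le1/j\text{ for all }j\} \tag{9.2}$$

is not a neighborhood of $0$, and contains every $a_n$. Hence $K\subset\widetilde A=-\widetilde A$, and $K$ is thin. ▌

**Remark 10.** We show that "thin" cannot be replaced by "does not span" in Theorem 7(d), even for separable $E$. Let $E=\ell^1$, let $e_n$ be the unit vectors of $E^*=\ell^\infty$, and put

$$K:=\{z\in E^{**}\colon\|z\|\le1\text{ and }|\langle e_n,z\rangle|\le2^{-n}\text{ for all }n\}.$$

Then $I_K\in\mathcal B_\sigma(E)$. The set $K$ does not span, since $(n^{-2})_n$ is not in its linear span. Also, $I_K\notin\mathcal B(E)$, because $K\cap E$ is norm compact while $K$ contains the limit functional along every free ultrafilter.

Suppose that $K$ is thin. As $0\in K$, (0.3) holds with $x_0=0$. The Baire argument in Lemma 5, applied to the gauge of $\widetilde A\cap-\widetilde A$, gives $K\subset\lambda\widetilde A$ for some $\lambda>0$. Consequently,

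$$\limsup_n|y_n|\ \vee\ \sup_n2^{-n}|y_n|\le\lambda\sup_Ay\quad(y\in\ell^\infty). \tag{10.1}$$

Choose unit vectors $y^k\in\ell^\infty$ with $\sup_Ay^k\le2^{-k}$. By (10.1), $y^k\to0$ coordinatewise and $\operatorname{dist}(y^k,c_0)\to0$. Passing to a subsequence, we suppose that $\|y^k-b^k\|\le2^{-k}$, where the $b^k$ have disjoint finite supports. The weak* sum $y:=\sum_{k>m}y^k$ then satisfies $\sup_Ay\le2^{-m}$ and $\limsup_n|y_n|\ge1-2^{-m}$. For large $m$, this contradicts (10.1). So $K$ is not thin and, by Theorem 7, $I_K$ is not the maximum of finitely many biconjugates.

## The preconjugate of a maximum of biconjugates

If $\operatorname{dom}f^{**}\cap\operatorname{dom}g^{**}\ne\emptyset$, then [8, Theorem 11] gives a function $f^*\underset0\wedge g^*\in\mathcal{PCLSC}(E^*)$ whose conjugate is $f^{**}\vee g^{**}$. It is thus the greatest norm lower semicontinuous convex minorant of $\min(f^*,g^*)$. We can now find the range of this operation. Recall that a convex cone $V$ is *normal* if there exists $\kappa$ such that $\|u\|\le\kappa\|u+w\|$ for all $u,w\in V$.

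**Theorem 11.** *Suppose that $E^*$ is separable. Let $\varphi\in\mathcal{PCLSC}(E^*)$, and let $V\subset E^*$ be nonempty, norm closed and convex.*

(a) *$\varphi=f^*\underset0\wedge g^*$ for some $f,g\in\mathcal{PCLSC}(E)$ with $\operatorname{dom}f^{**}\cap\operatorname{dom}g^{**}\ne\emptyset$ if, and only if, $\varphi$ is weak\* lower semicontinuous or $\operatorname{dom}\varphi^*$ does not span.*

(b) *$V$ is the norm closure of the sum of two weak\* closed convex sets if, and only if, $V$ is weak\* closed or contains a sequence of segments with bounded midpoints and lengths tending to $\infty$.*

(c) *If $V$ is a cone, then $V$ is the norm closure of the sum of two weak\* closed convex cones if, and only if, $V$ is weak\* closed or is not normal.*

**Proof.** (a) Apply Theorem 9 to $\varphi^*$, noting that $\varphi^*\in\mathcal B(E)$ exactly when $\varphi$ is weak* lower semicontinuous.

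(b) By Theorems 6 and 9, and the argument for Corollary 8(b), $V$ has the stated form exactly when it is weak* closed or $\operatorname{dom}\sigma_V$ does not span. Suppose that $\operatorname{dom}\sigma_V$ does not span. Then it is thin. The functionals $u_n^*$ and $w_n^*$ in the proof of Theorem 6, with $h=\sigma_V$, are dominated by $\sigma_V$ and so belong to $V$. By (6.2), they are the endpoints of the required segments.

Conversely, let $u_n^*,w_n^*\in V$ be the endpoints of such segments, and let $z\in\operatorname{dom}\sigma_V$. The sequences $\langle u_n^*,z\rangle$ and $\langle w_n^*,z\rangle$ are bounded above and have bounded sum, so both are bounded. Since $\|u_n^*\|\to\infty$, the uniform boundedness theorem shows that $\operatorname{dom}\sigma_V$ does not span.

(c) By scaling, a cone contains segments as in (b) exactly when it is not normal. This gives necessity. If $V$ is not normal, then $\sigma_V=I_K$ for a thin cone $K$. Theorem 6 gives closed convex cones $C,D\subset E$ with $K=\widetilde C\cap\widetilde D$. Their polar cones $C^\circ,D^\circ\subset E^*$ satisfy $\sigma_V=\sigma_{C^\circ}+\sigma_{D^\circ}$, and so $V=\overline{C^\circ+D^\circ}$. ▌

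## The role of separability

Let $\mathfrak c$ be the cardinality of the continuum. Recall that $E$ is an *Asplund space* if all its separable subspaces have separable duals. We shall use three known results.

- If $Y$ is separable and $Y^*$ is not, there is a biorthogonal system of cardinality $\mathfrak c$ in $Y^*\times Y^{**}$ (Stegall [12]).
- The dual of an Asplund space has a Markushevich basis, and in particular a biorthogonal system whose vectors have dense linear span (Fabian and Godefroy [7]).
- If $Y$ is not reflexive, there are bounded sequences $(x_m)$ in $Y$ and $(x_n^*)$ in $Y^*$ such that $\langle x_m,x_n^*\rangle=1$ for $n\le m$ and $\langle x_m,x_n^*\rangle=0$ for $n>m$ (James [9]).

The idea in Case 2 below, of attaching an independent vector to every possible rate of decay, is modeled on Rosenthal's construction in [11].

**Theorem 12.** *Suppose that either $E$ is not an Asplund space, or $E$ is not reflexive and $E^*$ has density character at least $\mathfrak c$. Then there is a proper convex weak\* lower semicontinuous function $h\notin\mathcal B_\sigma(E)$ on $E^{**}$ whose domain lies in a weak\* closed hyperplane. If $E$ is not an Asplund space, $h$ can be taken to be the indicator function of a weak\* compact convex set.*

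**Proof.** It suffices to find a closed subspace $Y\ne E$ and a proper convex weak* lower semicontinuous function $h\notin\mathcal B_\sigma(Y)$ on $Y^{**}=\widetilde Y$. To see this, extend $h$ by $\infty$. If the extension were in $\mathcal B_\sigma(E)$, with $p_n$ as in Lemma 4, then Theorem 1 would give $(p_n+I_Y)^{**}=p_n^{**}+I_{\widetilde Y}$. Hence $h=\sup_n(p_n|_Y)^{**}\in\mathcal B_\sigma(Y)$, a contradiction.

Case 1. ($E$ is not Asplund.) Choose a separable closed subspace $Y$ with nonseparable dual. Passing to a hyperplane of $Y$, we suppose that $Y\ne E$. Let $(e_i^*,z_i)_{i\in I}$ be Stegall's system, scaled so that $\|z_i\|=1$. For $J\subset I$, let $K_J$ be the weak* closed convex hull of $\{0\}\cup\{z_i\colon i\in J\}$. These are $2^{\mathfrak c}$ distinct weak* compact sets. Since $Y\times\mathbb R$ has only $\mathfrak c$ closed subsets, $\mathcal B_\sigma(Y)$ has at most $\mathfrak c$ elements. So some $I_{K_J}$ is not in $\mathcal B_\sigma(Y)$.

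Case 2. ($E$ is Asplund.) Let $Y$ be a closed hyperplane through $0$ in $E$. Take James's sequences in $Y$, and let $Y_0$ be the closed span of the $x_m$. Since $Y_0^*$ is separable, $Y_0^\perp=(Y/Y_0)^*$ has density character at least $\mathfrak c$. Also, $Y/Y_0$ is Asplund. So there is a biorthogonal system $(e_s^*,z_s)$ in $Y_0^\perp\times Y^{**}$, indexed by all nonnegative sequences $s$ with $\sum_ns_n=1$. Scale it so that $\|z_s\|\sup_n\|x_n^*\|\le1/4$. Put

$$v_s^*:=e_s^*+\sum_ns_nx_n^*,\qquad\rho_m(v^*):=1-\langle x_m,v^*\rangle\quad(v^*\in Y^*),$$

and let $V$ be the norm closed convex hull of the $v_s^*$.

We have $\rho_m(v_s^*)=\sum_{n>m}s_n$. Since $(x_m)$ is bounded, it follows that $\rho_m$ decreases pointwise to $0$ on $V$. If $v^*$ is a convex combination of the generators in which $v_s^*$ has coefficient $\lambda$, then $\langle v^*,z_s\rangle\le\lambda+1/4$ and $\rho_m(v^*)\ge\lambda\rho_m(v_s^*)$. By continuity,

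$$\rho_m(v^*)\ge\big(\langle v^*,z_s\rangle-\tfrac14\big)\rho_m(v_s^*)\quad\text{for all }v^*\in V. \tag{12.1}$$

Suppose that $\sigma_V\in\mathcal B_\sigma(Y)$. By Lemma 4, $V$ is the norm closure of the union of an increasing sequence of weak* compact sets $W_j$. By Dini's theorem, there exist $m_1<m_2<\cdots$ such that $\rho_{m_j}\le4^{-j}$ on $W_j$. Define $s$ by $s_{m_j+1}:=2^{-j}$, with all other terms zero. Then $\rho_{m_j}(v_s^*)\ge2^{-j}$. Since $\langle v_s^*,z_s\rangle\ge3/4$, some $v^*\in\bigcup_jW_j$ satisfies $\langle v^*,z_s\rangle>1/2$. Now (12.1) gives $4^{-j}\ge2^{-j}/4$ for all large $j$, which is impossible. So we can take $h:=\sigma_V$. ▌

**Corollary 13.** *Suppose that $E$ is separable, or that the continuum hypothesis holds. Then the following are equivalent.*

(a) *Every proper convex weak\* lower semicontinuous function on $E^{**}$ whose domain does not span is the maximum of two biconjugates.*

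(b) *$E$ is reflexive or $E^*$ is separable.*

**Proof.** If $E$ is reflexive, every such function is a biconjugate. The rest follows from Theorems 9 and 12. ▌

**Remark 14.** Corollary 13 cannot be proved for all Banach spaces in ZFC. Assume that every family of $\aleph_1$ functions $\mathbb N\to\mathbb N$ is eventually dominated by a single function. This follows from Martin's axiom and the negation of the continuum hypothesis; see [10]. We show that $E:=c_0\oplus\ell^2(\omega_1)$ then satisfies (a), although it fails (b). Let $h=\varphi^*$ be as in (a). By Theorem 7, it suffices to prove that $h\in\mathcal B_\sigma(E)$ and that $\operatorname{dom}h$ is thin.

Put $V:=\operatorname{epi}\varphi\subset\ell^1\times\ell^2(\omega_1)\times\mathbb R$, and let $B$ be the closed unit ball of this dual space. Let $H_m$ consist of the elements of $mB$ whose $\ell^1$–component is supported in $\{1,\dots,m\}$. These sets are weakly compact and convex, and have dense union. The weak* compact convex sets

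$$V_{k,m}:=\{y\in H_m\colon\operatorname{dist}(y,V)\le1/k\}+k^{-1}B$$

increase with $m$, cover $V$ for each $k$, and lie within $2/k$ of $V$. So, for $\mu\colon\mathbb N\to\mathbb N$, the sets $G_\mu:=\bigcap_kV_{k,\mu(k)}$ are weak* compact convex subsets of $V$ that increase with $\mu$ and cover $V$. Now $V$ has a dense subset of cardinality at most $\aleph_1$. By our assumption, that subset is covered by the $G_\mu$ as $\mu$ runs through the finite modifications of a single function. Each nonempty $G_\mu$ defines a biconjugate as in (4.1), and $h$ is the supremum of these countably many biconjugates.

Next, take $K$ and $q$ as in the proof of Theorem 9. We can suppose that $q$ is a norm, in which case (9.1) holds, since its proof did not use separability. Using (9.1) and truncating the $\ell^1$–components, choose unit vectors $x_n^*=(a_n,b_n)$ with $|x_n^*|<1/n$ on $K$, where the $a_n$ are supported in consecutive finite intervals $(N_{n-1},N_n]$ and the $b_n$ are mutually orthogonal. Define $A$ by (9.2). Let $\Pi_m$ be the orthogonal projection onto the closed span of $\{b_n\colon n>m\}$. For $z=(\zeta,\xi)\in K$, put

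$$x^m:=\big(\zeta\,1_{[1,N_m]},\ \xi-\Pi_m\xi\big)\in E.$$

Then $\langle x^m,x_n^*\rangle$ equals $\langle x_n^*,z\rangle$ if $n\le m$, and vanishes if $n>m$. So $x^m\in A$. Since $x^m\to z$ weak*, we have $K\subset\widetilde A=-\widetilde A$, and $\operatorname{dom}h$ is thin.
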